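# Min-Sum Algorithm for Laplacian Systems and Convex Network Flow on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-Sum Belief Propagation is known to solve network flow problems with linear costs and unconstrained convex problems with strict diagonal dominance. Laplacian systems and flows with nonlinear costs belong to neither class. Their convergence analysis has been confined to quadratic costs on cycles and on regular graphs with equal weights.

We treat arbitrary graphs. For a broad class of strictly convex costs, we determine exactly on which graphs Min-Sum converges, and we show how to read the optimum from its messages on the others. For electrical flows we prove that the averaged estimate converges at the rate $T^{-1/2}$ on every weighted graph, with an absolute constant, and that this rate is optimal. We also prove geometric convergence in polynomially many iterations when the weights are polynomially bounded.

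## I. INTRODUCTION

Belief Propagation is a standard method of inference in graphical models [1], [2]. Its Min-Sum version looks for the most likely assignment by passing messages between neighboring nodes. It is exact on trees. On graphs with cycles it may diverge, and a basic task of the theory is to identify the problems that it solves.

For unconstrained convex problems the known guarantees rest on contraction. They require strict diagonal dominance, possibly after rescaling, which in the Gaussian case is called walk-summability [3]–[6]. A recent account is given in [7]. Outside this class the Gaussian means can diverge under any damping [8]. For constrained problems, Min-Sum is known to solve network flow with linear costs when the optimum is unique [9].

Laplacian systems and their duals, the electrical flows, are covered by neither theory. A Laplacian is singular and lies exactly on the boundary of walk-summability, so there is no contraction. This separates it from the matrices $I+\beta L$ of consensus propagation [10]. The argument for linear costs also fails, since it needs a positive first-order cost on every residual cycle. Yet such problems are common in learning. Least-squares ranking is a Laplacian system [11], and $p$-resistances [12] and entropic optimal transport [13] are flows with strictly convex costs.

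Rebeschini and Tatikonda [14] began the study of Min-Sum as a Laplacian solver, and pointed out that a general theory for constrained problems is missing. For arbitrary weights they expressed the error through hitting times on the computation tree, but did not decide whether it vanishes. They settled the case of cycles. For regular graphs with equal weights they bounded the error by total variation distances between non-backtracking walks. On tori they observed numerically that these distances decay as $t^{-1/2}$, which would give a running time $O(m/\varepsilon^2)$ for $m$ edges.

In this paper we settle convergence on general graphs.

1. For strictly convex costs, Min-Sum converges for all supplies if and only if the non-backtracking walk is aperiodic (cycles are excluded here). In the periodic case, combining messages from suitably shifted iterations gives the optimum (Theorem III.6).
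2. For electrical flows on any weighted graph, the average $\bar x^T$ of the first $T$ estimates satisfies
$$\|\bar x^T-x^*\|^2\le \frac{14}{T}\min_c\sum_v d_v(\nu_v^*-c)^2 .$$
Here $\|\cdot\|$ is the energy norm, $\nu^*$ is the voltage and $d_v$ is the weighted degree. A similar bound holds for voltages (Theorem III.7).
3. Without averaging, the convergence in item 1 is geometric for electrical flows, with an explicit polynomial bound on the number of iterations (Theorem III.8).
4. The rate in item 2 cannot be improved (Theorem III.9).

We use several earlier ideas. Lifting the optimality conditions to the computation tree comes from [3], [5], [14], and monotonicity of the quadratic coefficients of messages from [15], [10]. Following a discrepancy along one path of the computation tree is the method of [9], and [16] carries a multiplicative weight along this path. Strict averaging and weighted variances are standard tools for consensus [17], [18]. The new ingredients are an exact energy identity for the time-varying messages and a summation argument in which the lost energy pays for their time variation.

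## II. CONVEX NETWORK FLOW

### A. Problem statement

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and $m$ edges. The flow on a pendant edge is fixed by the balance constraint, so leaves can be eliminated. As in [14], we therefore assume that all degrees are at least two.

Every edge gives two opposite *arcs*. An arc $e$ has tail $e^-$, head $e^+$ and reverse $\bar e$. We fix a reference arc for each edge. A sum over $e\in E$ runs over these $m$ arcs, and an unqualified sum over $e$ runs over all $2m$ arcs. A flow is a real function on arcs with $x_{\bar e}=-x_e$. Given supplies $b_v$, the problem is

$$\text{minimize}\ \sum_{e\in E}\phi_e(x_e)\qquad\text{subject to}\ \sum_{e:\,e^-=v}x_e=b_v\quad\forall v\in V. \tag{F}$$

We put $\phi_{\bar e}(x)=\phi_e(-x)$.

**Definition II.1.** A cost $\phi_e$ is *admissible* if it is finite exactly on an open interval, and $\phi_e'$ is an increasing bijection from this interval onto $\mathbb R$ that is Hölder continuous on every compact subinterval.

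Examples are $|x|^q$ with $q>1$, the entropic cost $cx+x\ln x$ on $(0,\infty)$, and linear costs with logarithmic barriers at two capacity bounds.

We assume that the costs are admissible and that (F) has an optimal solution $x^*$ of finite cost. It is unique, and there are multipliers $\nu^*$, unique up to an additive constant, with

$$\phi_e'(x_e^*)=\nu^*_{e^-}-\nu^*_{e^+}. \tag{1}$$

In the *electrical case*, $\phi_e(x)=r_ex^2/2$ with $r_e>0$. Then $L\nu^*=b$, where $L$ is the Laplacian with weights $w_e=1/r_e$. We write

$$\langle x,x'\rangle=\sum_{e\in E}r_ex_ex'_e,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|\nu\|_L^2=\nu^\top L\nu,$$

$$d_v=\sum_{e^-=v}w_e,\qquad w(E)=\sum_{e\in E}w_e,\qquad W=\frac{\max w_e}{\min w_e},\qquad \Delta=\max\nu^*-\min\nu^*.$$

Let $1-\lambda$ be the second largest eigenvalue of the random walk matrix $(w_{uv}/d_u)$. Let $1-\lambda_*$ be the largest modulus of its eigenvalues other than $\pm1$. The variational formula for $\lambda$ gives

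$$\operatorname{Var}(\nu^*):=\min_c\sum_vd_v(\nu_v^*-c)^2\le\|x^*\|^2/\lambda. \tag{2}$$

### B. Definitions and properties

**Definition II.2.** We write $f\to e$ if $f^+=e^-$ and $f\ne\bar e$. A *walk* is a sequence of arcs $e_0\to e_1\to\cdots$. The *period* $p$ of $G$ is the greatest common divisor of the lengths of closed walks.

**Lemma II.1.** *Suppose that $G$ is not a cycle.*

*(a) The arcs can be given classes $c(e)\in\mathbb Z_p$ with $c(e)=c(f)+1$ whenever $f\to e$. There is a positive multiple $H\le4m^2$ of $p$ such that a walk of exactly $H$ steps leads from any arc to any arc of the same class.*

*(b) Among the tails of any $n$ consecutive arcs of a walk, one has degree at least three.*

*(c) If $v$ has degree at least three, all arcs leaving $v$ have one class, and all arcs entering $v$ have the preceding class. If all degrees are at least three, then $p=2$ for bipartite $G$ and $p=1$ otherwise.*

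*Proof.* (a) For a connected graph of minimum degree at least two that is not a cycle, the relation $\to$ is strongly connected [19]. Hence the classes exist, and the $p$-step relation is primitive on each class. By Wielandt's theorem, a primitive matrix of order $N$ has a positive power with exponent $(N-1)^2+1$ [20].

Apply this to a smallest class, of size $N\le 2m/p$. Given two arcs of one class, move forward from the first and backward from the second to the smallest class, using $p$ steps in total. This shows that $H=p((N-1)^2+2)$ works. Since $p\le n\le m$, we have $H\le p(2m/p)^2\le4m^2$.

(b) Fewer than $n$ vertices have degree two. If all $n$ tails had degree two, one would repeat, and we would obtain a cycle of vertices of degree two. This cycle would be all of $G$.

(c) Any two arcs leaving $v$ have a common predecessor, and every arc entering $v$ precedes an arc leaving it. This proves the first claim. Now let all degrees be at least three, and let $c(v)$ be the class of the arcs leaving $v$. For adjacent $u,v$ we get both $c(v)=c(u)+1$ and $c(u)=c(v)+1$. Thus $p$ divides $2$, and $p=2$ gives a two-coloring. Conversely, all closed walks in a bipartite graph have even length. ∎

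The next lemma describes one update at one vertex.

**Lemma II.2.** *Let $q\ge2$, $K_1,\dots,K_q>0$ and $y_1,\dots,y_q\in\mathbb R$. Put*

$$K=\sum_iK_i,\qquad u=\frac{\sum_iK_iy_i}{K},\qquad y_i'=\frac{\sum_{j\ne i}K_jy_j}{K-K_i},\qquad \frac1{\kappa_i}=\frac1{K_i}+\frac1{K-K_i}.$$

*Then $\kappa_i(y_i-y_i')=K_i(y_i-u)$, these $q$ numbers sum to zero, and*

$$\sum_i\kappa_iy_i^2-\sum_i\kappa_i(y_i')^2=\sum_i\sum_{j\ne i}\frac{K_iK_j}{K}(y_j-y_i')^2 .$$

*Proof.* We have $\kappa_i=K_i(K-K_i)/K$ and $Ku=K_iy_i+(K-K_i)y_i'$, which give the first two claims. The symmetric weights $\omega_{ij}=K_iK_j/K$ satisfy $\sum_{j\ne i}\omega_{ij}=\kappa_i$ and $\sum_{j\ne i}\omega_{ij}y_j=\kappa_iy_i'$. Expanding the squares gives the identity. ∎

## III. BELIEF PROPAGATION ALGORITHM FOR CONVEX NETWORK FLOW

### A. Min-Sum algorithm

Algorithm 1 is synchronous Min-Sum for (F) with the standard initialization [9], [14].

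> **Algorithm 1: Min-Sum for (F)**
>
> 1. Set $M_e^0=\phi_e$ for every arc $e$.
> 2. For $t=0,1,\dots$ and every arc $e$, set
> $$M_e^{t+1}(x)=\phi_e(x)+\min\Big\{\sum_{f\to e}M_f^t(x_f):\ \sum_{f\to e}x_f=x-b_{e^-}\Big\}.$$
> 3. Let $\hat x_e^{s,t}$ minimize $M_e^s(x)+M_{\bar e}^t(-x)-\phi_e(x)$ over the points where both messages are finite.
> 4. At iteration $t$, return $\hat x_e^t=\hat x_e^{t,t}$.

We also consider the *averaged* and the *aligned* estimates

$$\bar x^T=\frac1T\sum_{t=0}^{T-1}\hat x^t,\qquad \tilde x_e^t=\hat x_e^{t,\,t+j(e)}\quad(e\in E),$$

where $j(e)\in\{0,\dots,p-1\}$ is congruent to $c(\bar e)-c(e)$. Neither changes the messages. If $p=1$, then $\tilde x^t=\hat x^t$. On a bipartite graph of minimum degree at least three, $\tilde x^t$ combines two consecutive iterations.

In the electrical case, $M_e^t(x)=\frac12R_e^tx^2-\xi_e^tx$ up to a constant. Writing $R_e^t=r_e+\rho_e^t$ and $K_e^t=1/R_e^t$, we have $\rho^0=\xi^0=0$ and

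$$\frac1{\rho_e^{t+1}}=\sum_{f\to e}K_f^t,\qquad \xi_e^{t+1}=\rho_e^{t+1}\Big(b_{e^-}+\sum_{f\to e}K_f^t\xi_f^t\Big), \tag{3}$$

$$\hat x_e^{s,t}=k_e^{s,t}(\xi_e^s-\xi_{\bar e}^t),\qquad k_e^{s,t}=\frac1{\rho_e^s+r_e+\rho_{\bar e}^t}.$$

One iteration takes $O(m)$ arithmetic operations. Min-Sum for the system $L\nu=b$ [14, Algorithm 3] is the same recursion (3), with output

$$\hat\nu_v^t=\frac{b_v+\sum_{e^+=v}K_e^t\xi_e^t}{\sum_{e^+=v}K_e^t}.$$

We denote the average of $\hat\nu^0,\dots,\hat\nu^{T-1}$ by $\bar\nu^T$.

### B. Computation trees

The message $M_e^t$ is the optimal cost of a flow problem on the computation tree formed by the walks of at most $t$ steps that end in $e$. The copy of $(x^*,\nu^*)$ on this tree satisfies the optimality conditions except at the leaves. The leaves have no balance constraints, so their multipliers should be $0$ instead of $\nu^*$. We track this mismatch through

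$$g_e(z)=\phi_e'(x_e^*+z)-\phi_e'(x_e^*),\qquad Q_e^t(z)=-(M_e^t)'(x_e^*+z)-\nu_{e^+}^*,$$

$$y_e^t=Q_e^t(0),\qquad z_e^{s,t}=\hat x_e^{s,t}-x_e^*.$$

Note that $g_e$ is increasing, $g_e(0)=0$ and $g_{\bar e}(-z)=-g_e(z)$.

**Lemma III.1.** *Each $Q_e^t$ is a decreasing homeomorphism from an open interval containing $0$ onto $\mathbb R$. We have $Q_e^t=P_e^t-g_e$, where $P_e^0\equiv-\nu^*_{e^-}$ and $P_e^{t+1}$ is the inverse function of $\sum_{f\to e}(Q_f^t)^{-1}$. The error $z=z_e^{s,t}$ is the unique solution of*

$$P_e^s(z)-P_{\bar e}^t(-z)=g_e(z). \tag{4}$$

*Moreover, $y_e^0=-\nu^*_{e^-}$ and*

$$\min_{f\to e}y_f^t\le y_e^{t+1}\le\max_{f\to e}y_f^t. \tag{5}$$

*Proof.* For $t=0$ the formula for $Q_e^t$ is (1). Suppose that the first claim holds at time $t$. Then $\sum_{f\to e}(Q_f^t)^{-1}$ is a decreasing homeomorphism from $\mathbb R$ onto the sum of the domains of the $Q_f^t$.

Take $z$ in this interval and put $h=P_e^{t+1}(z)$. By the balance constraint for $x^*$, the points $x_f^*+(Q_f^t)^{-1}(h)$ are feasible in step 2 for $x=x_e^*+z$. At these points all the $M_f^t$ have the same derivative $-h-\nu^*_{e^-}$. By convexity the points are optimal, and this number is a subgradient of the minimum as a function of $x$. It is continuous in $z$, so it is the derivative. Together with (1), this gives $Q_e^{t+1}=P_e^{t+1}-g_e$.

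Both $P_e^{t+1}$ and $-g_e$ decrease, and at each end of their common domain at least one of them diverges. Hence $Q_e^{t+1}$ is onto $\mathbb R$, which completes the induction.

The derivative of the objective in step 3 is $g_e(z)-P_e^s(z)+P_{\bar e}^t(-z)$. It is likewise strictly increasing and onto $\mathbb R$, which gives (4). Finally, the numbers $(Q_f^t)^{-1}(y_e^{t+1})$, $f\to e$, sum to zero and have the signs of $y_f^t-y_e^{t+1}$. This gives (5). ∎

Fix $B>\max|\nu_v^*|$. By (5), all $y_e^t$ lie in $(-B,B)$. Choose $C_0>0$ and $\gamma\in(0,1]$ such that, for every $e$, we have $|g_e(z)-g_e(z')|\le C_0|z-z'|^\gamma$ on the compact interval $\{|g_e|\le2B\}$. Put $C_1=nC_0/(1-2^{-\gamma})$.

**Lemma III.2.** *Suppose that $G$ is not a cycle. If $Q_e^t(z),Q_e^t(z')\in[-B,B]$, then*

$$|Q_e^t(z)-Q_e^t(z')|\le C_1|z-z'|^\gamma. \tag{6}$$

*For all $e,s,t$,*

$$|g_e(z_e^{s,t})|\le|y_e^s-y_{\bar e}^t|\le2C_1|z_e^{s,t}|^\gamma. \tag{7}$$

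*In the electrical case, $R_e^t\le2n\max_f r_f$.*

*Proof.* The value $P_e^t(z)$ lies between $y_e^t$ and $Q_e^t(z)$. It is therefore in $[-B,B]$, and $|g_e(z)|\le2B$. The same holds for $z'$, so

$$|Q_e^t(z)-Q_e^t(z')|\le C_0|z-z'|^\gamma+|P_e^t(z)-P_e^t(z')|.$$

The last term vanishes if $t=0$. Otherwise, for $f\to e$ define $z_f,z_f'$ by $Q_f^{t-1}(z_f)=P_e^t(z)$ and $Q_f^{t-1}(z_f')=P_e^t(z')$. The differences $z_f-z_f'$ have a common sign and sum to $z-z'$.

Choose $f$ with the smallest $|z_f-z_f'|$. This difference is at most $|z-z'|$, and at most $|z-z'|/2$ if $e^-$ has degree at least three. The last term above equals $|Q_f^{t-1}(z_f)-Q_f^{t-1}(z_f')|$, so we can repeat the argument at $f$ and continue to a leaf. By Lemma II.1(b), the difference after $i$ steps is at most $2^{-\lfloor i/n\rfloor}|z-z'|$. Summing along the path proves (6).

In the electrical case $Q_e^t$ has slope $-R_e^t$, and we may take $\gamma=1$ and $C_0=\max_f r_f$. This gives the bound on $R_e^t$.

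Now let $z=z_e^{s,t}$. If $z\ge0$, then (4) gives

$$y_e^s\ge P_e^s(z)=Q_{\bar e}^t(-z)\ \ge\ Q_e^s(z)=P_{\bar e}^t(-z)\ge y_{\bar e}^t .$$

For $z\le0$ the inequalities are reversed. The middle gap is $|g_e(z)|$, which proves the first part of (7). For the second, apply (6) to $y_e^s-Q_e^s(z)$ and to $Q_{\bar e}^t(-z)-y_{\bar e}^t$. ∎

**Lemma III.3.** *Suppose that $G$ is not a cycle. For every $\eta>0$ there is $\eta'>0$ such that the following holds for all $e$, $t$ and $Y\in\mathbb R$. If $y_f^t\le Y$ for all $f\to e$, and $y_{f_0}^t\le Y-\eta$ for some $f_0\to e$, then $y_e^{t+1}\le Y-\eta'$. The symmetric statement holds for lower bounds.*

*Proof.* Put $h=y_e^{t+1}$ and $z_f=(Q_f^t)^{-1}(h)$, so that $\sum_{f\to e}z_f=0$. Suppose that $h>Y-\eta/2$. Then (6) gives $z_{f_0}\le-\zeta$, where $\zeta=(\eta/(2C_1))^{1/\gamma}$. Hence $z_f\ge\zeta/n$ for some $f\to e$, and

$$h=P_f^t(z_f)-g_f(z_f)\le y_f^t-g_f(\zeta/n)\le Y-g_f(\zeta/n).$$

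Take $\eta'=\min\{\eta/2,\ \min_fg_f(\zeta/n)\}$, where the inner minimum is over all arcs and $g_f=+\infty$ to the right of its domain. Lower bounds are treated in the same way. ∎

In the rest of this subsection we consider the electrical case, and $G$ may be a cycle. Here $P_e^t(z)=y_e^t-\rho_e^tz$, and Lemma III.1 becomes

$$y_e^{t+1}=\frac{\sum_{f\to e}K_f^ty_f^t}{\sum_{f\to e}K_f^t},\qquad z_e^{s,t}=k_e^{s,t}(y_e^s-y_{\bar e}^t). \tag{8}$$

Since $y_e^t=\xi_e^t-R_e^tx_e^*-\nu^*_{e^+}$, the balance constraint gives the voltage error

$$u_v^t:=\hat\nu_v^t-\nu_v^*=\frac{\sum_{e^+=v}K_e^ty_e^t}{\sum_{e^+=v}K_e^t}. \tag{9}$$

Apply Lemma II.2 to the pairs $(K_e^t,y_e^t)$ with $e^+=v$. The quantities $y_i'$ and $\kappa_i$ become $y_{\bar e}^{t+1}$ and $k_e^{t,t+1}$. We obtain

$$u_{e^+}^t=y_e^t-R_e^tz_e^{t,t+1},\qquad\sum_{e^+=v}z_e^{t,t+1}=0. \tag{10}$$

Summing the identity of that lemma over $v$ gives

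$$\sum_ek_e^{t,t+1}\big[(y_e^t)^2-(y_{\bar e}^{t+1})^2\big]=D^t:=\sum_e\sum_{f\to e}\frac{K_f^tK_{\bar e}^t}{\sum_{a^+=e^-}K_a^t}\,(y_f^t-y_e^{t+1})^2 . \tag{11}$$

When an arc $e$ is fixed, or is the summation index, we abbreviate

$$y_t=y_e^t,\qquad \bar y_t=y_{\bar e}^t,\qquad R_t=R_e^t,\qquad k_t=k_e^{t,t},\qquad k_t'=k_e^{t,t+1},$$

$$\alpha_t=k_t-k_t',\qquad\beta_t=k_t'-k_{t+1},\qquad\Lambda_e^t=\alpha_ty_t^2+\beta_t\bar y_{t+1}^2 .$$

The weight $k_t$ is the same for $e$ and $\bar e$. We define the *energy* by

$$\Phi^t=\sum_ek_ty_t^2=\sum_ek_t\bar y_t^2.$$

**Lemma III.4.** *We have $\alpha_t,\beta_t\ge0$. Every solution $y$ of the recursion in (8), with any initial values, satisfies*

$$\Phi^t-\Phi^{t+1}=D^t+\sum_e\Lambda_e^t .$$

*In particular, $\Phi^t$ is nonincreasing.*

*Proof.* The update of $\rho$ in (3) is monotone and $\rho^1\ge0=\rho^0$. Hence $\rho_e^t$ is nondecreasing in $t$, and $k_t\ge k_t'\ge k_{t+1}$. For each arc,

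$$k_ty_t^2-k_{t+1}\bar y_{t+1}^2=\Lambda_e^t+k_t'(y_t^2-\bar y_{t+1}^2).$$

Sum over the arcs and use (11), whose proof used only the recursion. ∎

Thus a change in the weights is itself a loss of energy. We use this to control partial sums of

$$\sigma_e^t:=z_e^{t,t+1}-z_e^{t,t}=k_t\bar y_t-k_t'\bar y_{t+1}-\alpha_ty_t .$$

**Lemma III.5.** *For $0\le t<T$ and $s\ge0$, put*

$$F_e^{t,T}=\sum_{i=t}^{T-1}\sigma_e^i,\qquad S_e^s=\sum_{i=0}^sR_e^i\sigma_e^i.$$

*Then*

$$\sum_e\frac{(F_e^{t,T})^2}{k_t}\le4\Phi^t,\qquad\sum_ek_s(S_e^s)^2\le4\Phi^0, \tag{12}$$

$$|S_e^s|\le\big(2+\ln((2s+1)W)\big)\max_v|\nu_v^*|. \tag{13}$$

*Proof.* Using $k_i'=k_{i+1}+\beta_i$, we get

$$F_e^{t,T}=k_t\bar y_t-k_T\bar y_T-\sum_{i=t}^{T-1}(\alpha_iy_i+\beta_i\bar y_{i+1}).$$

The absolute values of the coefficients add up to $2k_t$. By the Cauchy–Schwarz inequality,

$$(F_e^{t,T})^2\le2k_t\Big(k_t\bar y_t^2+k_T\bar y_T^2+\sum_{i=t}^{T-1}\Lambda_e^i\Big).$$

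By Lemma III.4, the sum of the bracket over all arcs is at most $2\Phi^t$. This proves the first bound in (12).

For the second, observe that $R_0k_0=1$ and

$$R_{i+1}k_{i+1}-R_ik_i'=(1-\rho_{\bar e}^{i+1}k_{i+1})-(1-\rho_{\bar e}^{i+1}k_i')=\rho_{\bar e}^{i+1}\beta_i .$$

Therefore

$$S_e^s=\bar y_0-R_sk_s'\bar y_{s+1}-\sum_{i=0}^sR_i\alpha_iy_i+\sum_{i=0}^{s-1}\rho_{\bar e}^{i+1}\beta_i\bar y_{i+1}. \tag{14}$$

Apply Cauchy–Schwarz with the weights $k_0,k_s',\alpha_i,\beta_i$. Since $k_s'=k_{s+1}+\beta_s$ and $k_s'+\alpha_s=k_s$, the result is

$$(S_e^s)^2\le\Gamma\Big(k_0\bar y_0^2+k_{s+1}\bar y_{s+1}^2+\sum_{i=0}^s\Lambda_e^i\Big),$$

$$\Gamma=\frac1{k_0}+R_s^2k_s+\sum_{i=0}^{s-1}\big(R_i^2\alpha_i+(\rho_{\bar e}^{i+1})^2\beta_i\big).$$

We have $R_i\le1/k_i\le1/k_i'$ and $\rho_{\bar e}^{i+1}\le1/k_i'\le1/k_{i+1}$. Hence

$$R_s^2k_s\le\frac1{k_s},\qquad R_i^2\alpha_i\le\frac1{k_i'}-\frac1{k_i},\qquad(\rho_{\bar e}^{i+1})^2\beta_i\le\frac1{k_{i+1}}-\frac1{k_i'} .$$

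The sum telescopes, and $\Gamma\le2/k_s$. By Lemma III.4, the bracket multiplying $\Gamma$ sums over all arcs to at most $2\Phi^0$. This completes the proof of (12).

The same inequalities give $R_i\alpha_i\le1-k_i'/k_i\le\ln(k_i/k_i')$, and likewise $\rho_{\bar e}^{i+1}\beta_i\le\ln(k_i'/k_{i+1})$. Thus the absolute values of the coefficients in (14) add up to at most

$$1+R_sk_s+\ln(k_0/k_s)\le2+\ln(k_0/k_s).$$

By (3), $\rho_e^s\le s\max_fr_f$, so $k_0/k_s\le(2s+1)W$. Now (13) follows from (5). ∎

### C. Main results

When $G$ is not a cycle, we call $c(e)-t\in\mathbb Z_p$ the *phase* of $y_e^t$. If $f\to e$, then $y_f^t$ and $y_e^{t+1}$ have the same phase. By (5), the intervals spanned by the values of one phase at successive times are nested. Let $\delta_t$ be the largest length of these $p$ intervals at time $t$. The two values that enter an aligned estimate have the same phase, so (7) gives

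$$|g_e(\tilde x_e^t-x_e^*)|\le\delta_t. \tag{15}$$

**Theorem III.6.** *Suppose that $G$ is not a cycle, and fix any admissible costs.*

*(a) For every $b$ for which (F) has an optimal solution, $\tilde x^t\to x^*$. In particular, if $p=1$, then $\hat x^t\to x^*$.*

*(b) If $p\ge2$, there is such a $b$ for which $\hat x^t$ has no limit.*

*In the electrical case, $\|\hat\nu^t-\nu^*\|_L\to0$ for all such $b$ if and only if $p=1$.*

*Proof.* (a) Suppose that the interval of some phase has length at least $\eta>0$ at all times. Let $Y_t$ be its upper end, and take an arc that attains the lower end at time $t$. By Lemma II.1(a), a walk of $H$ steps leads from this arc to every arc carrying this phase at time $t+H$.

Applying Lemma III.3 along these walks, with $Y=Y_t$, gives $Y_{t+H}\le Y_t-\eta_H$. Here $\eta_H>0$ does not depend on $t$, which contradicts $Y_t\ge-B$. Hence $\delta_t\to0$, and (15) gives $\tilde x^t\to x^*$. If $p=1$, then by (9) all the errors $u_v^t$ tend to a common constant.

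(b) Take a vertex $v$ of degree at least three. Let $\nu^*$ equal $-1$ at $v$ and $0$ elsewhere. Define $x^*$ by (1) and $b$ by the balance constraints, so that $x^*$ is optimal. Then $y^0$ equals $1$ on the arcs leaving $v$ and $0$ on all other arcs.

By Lemma II.1(c), the values $1$ belong to a single phase, and by (5) the other phases remain zero. Lemma III.3 for lower bounds shows that the whole nonzero phase is at least some $\eta_0>0$ at time $H$. By (5), this holds at all later times.

Let $e$ leave $v$, so that $c(\bar e)=c(e)-1$, and let $t\ge H$.

- If $t\equiv0\pmod p$, then $y_e^t\ge\eta_0$ and $y_{\bar e}^t=0$.
- If $t\equiv-1\pmod p$, then $y_e^t=0$ and $y_{\bar e}^t\ge\eta_0$.

By (4), $z_e^{t,t}$ has the sign of $y_e^t-y_{\bar e}^t$. By (7), it is bounded away from zero in both cases. Thus $\hat x_e^t$ has no limit.

In the electrical case, Lemma III.2 keeps the $K_e^t$ between two positive constants. For $t\ge H$ with $t\equiv0\pmod p$, formula (9) then shows that $u_v^t=0$ while $u_{e^+}^t$ is bounded away from zero. ∎

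For electrical flows, averaging removes the obstruction without any knowledge of the period. It also gives a rate that is uniform over all graphs and weights.

**Theorem III.7.** *In the electrical case, for all $G$, all positive weights and all $T\ge1$,*

$$\|\bar x^T-x^*\|^2\le\frac{14\operatorname{Var}(\nu^*)}{T}\le\frac{14}{\lambda T}\|x^*\|^2, \tag{16}$$

$$\|\bar\nu^T-\nu^*\|_L\le\Delta\sqrt{w(E)}\left(\sqrt{\frac7T}+\frac{2+\ln(2TW)}{T}\right). \tag{17}$$

*Proof.* Write $z^t=z^{t,t}=\hat x^t-x^*$. Choose the additive constant in $\nu^*$ so that $\Phi^0=\sum_vd_v(\nu_v^*)^2=\operatorname{Var}(\nu^*)$. Put $h_e^t=y_e^t-R_e^tz_e^t$. By (8) and (10),

$$r_ez_e^t=h_{\bar e}^t-h_e^t,\qquad h_e^t=u_{e^+}^t+R_e^t\sigma_e^t. \tag{18}$$

We pair the currents of iteration $s$ with the voltages of iteration $t$, as in Tellegen's theorem [21]. Since $z^s_{\bar e}=-z^s_e$, the first identity in (18) gives $\langle z^s,z^t\rangle=-\sum_ez_e^sh_e^t$. By (10), we also have $\sum_e(z_e^s+\sigma_e^s)u_{e^+}^t=0$. Consequently,

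$$\langle z^s,z^t\rangle=\sum_e\sigma_e^su_{e^+}^t-\sum_ez_e^sR_e^t\sigma_e^t .$$

We sum this over $0\le t\le s<T$. In the first term we sum over $s$ first, and in the second over $t$ first. This gives

$$\frac12\Big\|\sum_{t<T}z^t\Big\|^2\le\sum_{t\le s<T}\langle z^s,z^t\rangle=\sum_{t<T}\sum_eF_e^{t,T}u_{e^+}^t-\sum_{s<T}\sum_ez_e^sS_e^s. \tag{19}$$

By (8) and (10), $u_{e^+}^t=(1-\theta)y_t+\theta\bar y_{t+1}$ with $\theta=R_tk_t'\in[0,1]$. Since $k_t\theta\le k_t'$, convexity and (11) yield

$$\sum_ek_t(u_{e^+}^t)^2\le\sum_ek_ty_t^2+\sum_ek_t'\bar y_{t+1}^2\le2\Phi^t.$$

We also have

$$\sum_e\frac{(z_e^s)^2}{k_s}=\sum_ek_s(y_s-\bar y_s)^2\le4\Phi^s.$$

Apply Cauchy–Schwarz to each sum over $e$ in (19). These two bounds, (12) and $\Phi^t\le\Phi^0$ give

$$\Big\|\sum_{t<T}z^t\Big\|^2\le2T(2\sqrt2+4)\Phi^0\le14\,T\,\Phi^0 .$$

Dividing by $T^2$ and using (2) proves (16).

Both sides of (17) are independent of the additive constant in $\nu^*$, so we now choose it to make $\max|\nu_v^*|=\Delta/2$. Averaging (18) shows that $\bar u=\bar\nu^T-\nu^*$ satisfies

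$$\bar u_{e^-}-\bar u_{e^+}=r_e(\bar x_e^T-x_e^*)+\frac{S_e^{T-1}-S_{\bar e}^{T-1}}{T}.$$

By the triangle inequality and (13),

$$\|\bar u\|_L\le\|\bar x^T-x^*\|+\Delta\sqrt{w(E)}\,\frac{2+\ln(2TW)}{T}.$$

Now use (16) and $\operatorname{Var}(\nu^*)\le\Delta^2w(E)/2$. ∎

In particular, $O(m/\varepsilon^2)$ operations give $\|\bar x^T-x^*\|\le\varepsilon\Delta\sqrt{w(E)}$ on every weighted graph. In this norm, the linear running time suggested by the experiments of [14] needs no assumption on regularity, weights or mixing.

We next bound the time required for high accuracy.

**Theorem III.8.** *Consider the electrical case, and suppose that $G$ is not a cycle. Put $\tau=m^5n^3W^2$. There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and $t\ge C\tau\ln(mW/\varepsilon)$,*

$$|\tilde x_e^t-x_e^*|\le\varepsilon w_e\Delta\qquad\forall e\in E.$$

*If $p=1$, the entries of $\hat\nu^t-\nu^*$ also differ from one another by at most $\varepsilon\Delta$. If all degrees are at least three, the same holds with $\tau=W^2/\lambda_*$.*

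*Proof.* By (15) and (9), it suffices to show that $\delta_t\le\varepsilon\Delta$. Scale $w$ and $b$ together so that $1\le w_e\le W$. By Lemma III.2,

$$\frac1{2n}\le K_e^t\le W,\qquad\frac1{4n}\le k_e^{t,t}\le W.$$

Subtracting a separate constant from each phase preserves the recursion in (8) and does not change $D^t$. Let $\Psi^t$ be the minimum of $\Phi^t$ over these constants. Lemma III.4 and the bounds on $k_e^{t,t}$ give

$$\Psi^t-\Psi^{t+1}\ge D^t,\qquad\frac{\delta_t^2}{8n}\le\Psi^t\le\frac{mW\delta_t^2}{2}. \tag{20}$$

Since $\delta_0\le\Delta$, it is enough to prove that $\Psi^t$ is halved every $O(\tau)$ iterations.

*General graphs.* Every coefficient in the definition of $D^t$ is at least $1/(4n^3W)$. Take two arcs of one class whose values at time $t$ differ by $\delta_t$. Join both to a common arc by walks of $H$ steps. Cauchy–Schwarz along the two walks gives

$$\delta_t^2\le16Hn^3W\sum_{s=t}^{t+H-1}D^s.$$

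By (20), $\Psi^t\le8Hmn^3W^2(\Psi^t-\Psi^{t+H})$. So $\Psi^t$ is halved in $O(H^2mn^3W^2)$ iterations, and $H\le4m^2$.

*Minimum degree at least three.* Induction in (3) now gives $R_e^t\le2$. At a vertex $v$ with $q$ neighbors, the coefficients of $D^t$ are therefore at least $1/(4qW)$.

The pairs $f\to e$ at $v$ form a complete bipartite graph on $q+q$ vertices with a perfect matching removed. Its adjacency eigenvalues are $\pm(q-1)$ and $\pm1$, so its Laplacian gap is $q-2\ge q/3$. Let $a_v^t$ be the mean of the $q$ entering values $y_f^t$ and the $q$ leaving values $y_e^{t+1}$. The Poincaré inequality on this graph, summed over $v$, gives

$$\sum_e(y_e^t-a_{e^+}^t)^2+\sum_e(y_e^{t+1}-a_{e^-}^t)^2\le12WD^t.$$

Put $X=12W(D^t+D^{t+1})$. Using this inequality at times $t$ and $t+1$, we get

$$\sum_e(y_e^{t+1}-a_{e^-}^t)^2\le X,\qquad\sum_ew_e(a_{e^-}^t-a_{e^+}^{t+1})^2\le2WX.$$

The last sum is the Dirichlet form of $(a^t,a^{t+1})$ on the bipartite double cover of $G$, whose edges are the arcs of $G$. The smallest nonzero eigenvalue of the normalized Laplacian of this cover is $\lambda_*$. By Lemma II.1(c), its components correspond to the $p$ classes. Hence there are constants $\ell_j$, $j\in\mathbb Z_p$, with

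$$\sum_ew_e(a_{e^-}^t-\ell_{c(e)})^2\le2WX/\lambda_*.$$

Since $k_e^{t+1,t+1}\le w_e$ and $\lambda_*\le1$, we conclude that

$$\Psi^{t+2}\le\Psi^{t+1}\le2WX+\frac{4WX}{\lambda_*}\le\frac{72W^2}{\lambda_*}(\Psi^t-\Psi^{t+2}).$$

Thus $\Psi^t$ is halved in $O(W^2/\lambda_*)$ iterations. ∎

Finally, we show that (16) is sharp.

**Theorem III.9.** *Let $G$ be any $d$-regular graph with $d\ge3$ and unit weights. There is a supply $b\ne0$ such that $\|\hat x^t\|\le16\lambda t\|x^*\|$ for all $t$.*

*Proof.* Take an eigenvector $\nu^*$ with $L\nu^*=d\lambda\nu^*$, and let $b=L\nu^*$. All arcs have the same $\rho^t$, with $\rho^{t+1}=(1+\rho^t)/(d-1)$. Hence $\rho^t\le1/(d-2)$. Induction in (3) gives

$$\xi_e^t=A_t\nu^*_{e^-}-\frac{A_{t-1}}{d-1}\nu^*_{e^+},$$

where $A_{-1}=A_0=0$ and

$$A_{t+1}-\frac{d(1-\lambda)}{d-1}A_t+\frac1{d-1}A_{t-1}=d\lambda\rho^{t+1}\in[0,3\lambda].$$

The left side is the usual recurrence for non-backtracking walks [22]. Its characteristic roots have product $1/(d-1)$ and a real sum of modulus at most $1+1/(d-1)$. So both lie in the closed unit disk, and the smaller has modulus at most $2^{-1/2}$.

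The response of the recurrence to a unit impulse is therefore bounded by $1/(1-2^{-1/2})<3.5$. This gives $|A_t|\le10.5\lambda t$. Since

$$\hat x^t=k_t\Big(A_t+\frac{A_{t-1}}{d-1}\Big)x^*$$

and $k_t\le1$, the claim follows. ∎

For this supply, the relative error of $\bar x^T$ is at least $1/2$ whenever $T\le1/(32\lambda)$. By (16), it is at most $1/2$ for every supply once $T\ge56/\lambda$. Moreover, $\operatorname{Var}(\nu^*)=\|x^*\|^2/\lambda$ in this example, and $\lambda$ is arbitrarily small on large tori. Hence the factor $14/T$ in (16) cannot be replaced by any $o(1/T)$.

## IV. CONCLUSIONS

For flows with admissible convex costs on a graph that is not a cycle, periodicity of the non-backtracking walk is the only obstruction to convergence of Min-Sum. Shifting the times at which the messages are read removes it. For Laplacian systems and electrical flows, plain averaging works on every weighted graph, and the resulting bound for flows is optimal up to a constant. This bound has the same order as the one for the damped Jacobi iteration, and Theorem III.9 shows that Min-Sum gives no acceleration on regular graphs of degree at least three.

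Two questions remain. We have not optimized the exponents of the general bound in Theorem III.8. For nonquadratic costs, Theorem III.6 concerns exact functional messages and gives no polynomial bound on the number of iterations. A nonlinear analogue of Lemma III.4 would be a natural route to such a bound.
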